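\documentclass{siamart171218}
\usepackage{amsmath,amsfonts,amssymb}

\renewcommand{\vec}[1]{\ensuremath{\boldsymbol{#1}}}
\newcommand{\eps}{{\varepsilon}}
\newcommand{\Clow}{\underline{C}}
\newcommand{\Chigh}{\overline{C}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Mt}{\widetilde{M}}
\newcommand{\Tt}{\widetilde{T}}
\newsiamremark{remark}{Remark}

\title{Sharp Bounds for Boundary-Layer Preconditioners for Singularly
Perturbed Convection Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Upwind differences on layer-adapted meshes give accurate approximations to
singularly perturbed convection-diffusion problems, but lead to ill-conditioned
linear systems. MacLachlan, Madden, and Nhan introduced a boundary-layer
preconditioner for these systems. They proved that, in one dimension, the
preconditioned eigenvalues lie in $[1-8\delta,1]$, where $\delta$ is the inverse
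P\'eclet number of the coarse part of the mesh. For diffusion coefficient $\eps$
and $N$ intervals per direction, $\delta$ is of order $\eps N$. Their
two-dimensional estimate depends, instead, on $\eps N^2$.

In this paper, we treat tensor-product meshes in any dimension, with an exact
solve in the corner region. If all components of the convection field are
positive, we prove, for every $\eps>0$, that the eigenvalues lie within
$1-(1+2\delta)^{-2}\le4\delta$ of one, and that no smaller function of $\delta$
is a valid radius. If one component is positive, the others are non-negative,
and all meshwidths are $\Oh(1/N)$, the radius is still $\Oh(\eps N)$. The
eigenvalues do not, however, determine the cost. On Shishkin meshes, with
constant convection, no reaction, and $\delta\le1$, the worst-case number of
Krylov iterations needed for a fixed small error is of exact order $1+\eps N^2$.
We therefore modify the preconditioner, at the same order of cost. On Shishkin
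meshes, with Lipschitz convection components that are each positive or zero, and
with $\eps N$ small, the modified iteration matrix has \emph{norm}
$\Oh(\eps N)$, and $\Oh(\ln N)$ iterations reduce the error by a factor of $N$.
\end{abstract}

\begin{keywords}
Singularly Perturbed Differential Equations; Upwind Finite Differences;
Layer-Adapted Meshes; Preconditioning; Krylov Methods
\end{keywords}
\begin{AMS}
65F08, 65F10, 65N22
\end{AMS}

\section{Introduction}
This paper concerns the iterative solution of upwind discretizations of
\begin{equation}\label{eq:1D}
-\eps u''-c(x)u'+r(x)u=f\quad\text{on }(0,1),
\end{equation}
and of its $d$-dimensional counterpart,
\begin{equation}\label{eq:dD}
-\eps\Delta u-\vec c(\vec x)\cdot\nabla u+r(\vec x)u=f\quad\text{on }(0,1)^d,
\end{equation}
with zero Dirichlet data. Throughout, $r\ge0$, the components of $\vec c$ are
non-negative, and at least one of them is bounded below by a constant $\Clow>0$.
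For small $\eps$, the solution has exponential layers at outflow boundaries, and
parabolic layers at boundaries parallel to the flow. These are commonly resolved
by meshes, such as Shishkin's, that are very fine in the layers and have spacing
of order $1/N$ elsewhere \cite{MOS,RST}. The resulting matrices are nonsymmetric,
and their condition numbers grow without bound as $\eps\to0$ \cite{Roos}.

Sweeping in the direction of the flow is a classical approach to such systems;
see Han, Il'in, Kellogg, and Yuan \cite{HIKY}. Spectral radii of relaxation
methods can be estimated by diagonal symmetrization when the coefficients are
constant or separable, as in Elman and Golub \cite{EG}. For a one-dimensional
model, Elman and Chernesky \cite{EC} used norms, rather than eigenvalues, to show
that sweeping against the flow causes a delay of about $N$ steps, which sweeping
with the flow avoids. Liesen and Strako\v{s} \cite{LS} analysed an initial phase
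of slow convergence of unpreconditioned GMRES. On Shishkin meshes, Echeverr\'ia
et al.\ studied the multiplicative Schwarz method with exact subdomain solves, in
one dimension \cite{ELST} and in two \cite{ELT}.

The closest work to ours is that of MacLachlan, Madden, and Nhan \cite{MMN}.
Their preconditioner, $M$, keeps the system matrix, $A$, in the layers, and uses
a downstream sweep elsewhere. Let the meshwidths outside the layers be at least
$\alpha/N$, and put $\delta=\eps N/(\Clow\alpha)$. Their main theorem
\cite[Theorem 2.6]{MMN} states that, in one dimension, the eigenvalues of
$M^{-1}A$ are real and satisfy
\begin{equation}\label{eq:old1}
1-8\delta\le\lambda\le1 .
\end{equation}
In two dimensions, with an exact solve in the corner where the layers meet, they
prove \cite[\S3.1]{MMN} that
\begin{equation}\label{eq:old2}
\rho(I-M^{-1}A)\le\frac{C\eps N^2}{1+C\eps N^2},
\end{equation}
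and they point out that this is weaker than \eqref{eq:old1} by a factor of $N$.
Later work \cite{SMZ} develops multigrid methods for stabilized finite elements
on the same meshes, but we know of no improvement of \eqref{eq:old1} or
\eqref{eq:old2}.

The present work improves these results in three ways, always with an exact
corner solve.
\begin{enumerate}
\item If every component of $\vec c$ is at least $\Clow$, then
$\rho(I-M^{-1}A)\le1-(1+2\delta)^{-2}$, in any dimension and for every $\eps>0$.
This bound is the best possible in terms of $\delta$. If some components may
vanish, and all meshwidths are $\Oh(1/N)$, the bound is $\Oh(\eps N)$
(Theorems~\ref{thm:1D} and~\ref{thm:dD}). The coefficients need not be smooth or
separable, and the layer meshes are arbitrary.
\item Under the same hypotheses, and for $\delta\le1$, we prove that
$\Oh(\eps N^2+\ln(1/\eta))$ iterations reduce the maximum-norm error by a factor
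$\eta$. On Shishkin meshes, with constant $\vec c$ and $r=0$, no Krylov method
preconditioned by $M$ can avoid the term $\eps N^2$ in the worst case
(Corollary~\ref{cor:upper} and Theorem~\ref{thm:lower}).
\item A modified preconditioner, $\Mt$, removes this term. On Shishkin meshes,
if each component of $\vec c$ is Lipschitz and either at least $\Clow$ or
identically zero, and if $\eps N$ is small enough, then $I-\Mt^{-1}A$ has norm
$\Oh(\eps N)$ in a weighted energy norm (Theorem~\ref{thm:mod}).
\end{enumerate}
For example, take $\eps=N^{-3/2}$ and constant coefficients with $r=0$. The
eigenvalues of $M^{-1}A$ tend to one as $N\to\infty$, yet the worst-case
iteration count with $M$ grows like $\sqrt N$. With $\Mt$, it stays bounded.

Several of our tools are classical. The barrier function in
Lemma~\ref{lem:barrier} is of the type that Kellogg and Tsan \cite{KT} used for
error analysis, and exponentially weighted energy estimates are standard
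\cite{RST}. The idea behind $\Mt$, of using the reduced equation away from the
layers, comes from asymptotically motivated domain decomposition \cite{AKSS}. Our
contribution is the set of bounds listed above.

\paragraph{Outline}
Section~\ref{sec:1D} describes the discretization and the preconditioner for
\eqref{eq:1D}, and proves the sharp one-dimensional bound.
Section~\ref{sec:dD} extends it to \eqref{eq:dD}, and gives upper and lower
bounds on iteration counts. The modified preconditioner is constructed and
analysed in Section~\ref{sec:mod}. Section~\ref{sec:conc} gives conclusions.

\section{The one-dimensional problem}\label{sec:1D}
In this section, $c(x)\ge\Clow>0$. Inequalities between vectors or matrices are
always meant entrywise.

\subsection{Discretization and meshes}
On a mesh $0=x_0<\dots<x_N=1$, write $h_i=x_i-x_{i-1}$,
$\bar h_i=(h_i+h_{i+1})/2$, $c_i=c(x_i)$, and $r_i=r(x_i)$. The upwind scheme is
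\begin{equation}\label{eq:stencil}
\begin{gathered}
(AU)_i=a_i(U_i-U_{i-1})+b_i(U_i-U_{i+1})+r_iU_i,\qquad 1\le i\le N-1,\\
a_i=\frac{\eps}{h_i\bar h_i},\qquad
b_i=\frac{\eps}{h_{i+1}\bar h_i}+\frac{c_i}{h_{i+1}},
\end{gathered}
\end{equation}
with $U_0=U_N=0$. The points with $i\le m$ form the layer region, where
$1\le m\le N-2$. As in \cite{MMN}, our only assumption on the mesh is that
\begin{equation}\label{eq:mesh}
h_i\ge H:=\alpha/N\quad\text{for }i>m,
\end{equation}
and we set
\[
\delta=\frac{\eps}{\Clow H}=\frac{\eps N}{\Clow\alpha}.
\]
The main example is the \emph{Shishkin mesh}. Here, $N\ge4$ is even, $m=N/2$, and
each of $[0,\tau]$ and $[\tau,1]$ is divided into $N/2$ equal intervals, with
$\tau\le1/2$. For a constant $\sigma>0$, one takes
\begin{equation}\label{eq:tau}
\tau=\min\{1/2,\sigma\eps\ln N\}\qquad\text{or}\qquad
\tau=\min\{1/2,\sigma\sqrt\eps\ln N\},
\end{equation}
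for an exponential or a parabolic layer, respectively. The coarse meshwidth lies
in $[1/N,2/N]$.

\subsection{The preconditioner}
Define $K_*$ by $(K_*U)_i=a_iU_{i-1}$ for $i>m$, and $(K_*U)_i=0$ for $i\le m$.
We consider the preconditioners
\begin{equation}\label{eq:M}
M=A+K,\quad 0\le K\le K_*,\qquad\text{and write}\quad T=I-M^{-1}A=M^{-1}K .
\end{equation}
Thus, $M$ is obtained by discarding subdiagonal entries of $A$ outside the layer.
The one-dimensional preconditioner of \cite{MMN} takes $K$ to be $K_*$ with row
$m+1$ set to zero.

The off-diagonal entries of $M$ are non-positive, and the positive vector with
entries $1-x_i$ is mapped by $A$, and hence by $M$, to a vector with entries at
least $\Clow$. So, $M$ is a nonsingular M-matrix \cite[Chap.~6]{BP}, with
\begin{equation}\label{eq:Minv}
M^{-1}\ge0,\qquad \|M^{-1}\|_\infty\le1/\Clow .
\end{equation}

\subsection{Theory}
The proof of \eqref{eq:old1} relies on symmetrizing a tridiagonal Schur
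complement. We use a comparison argument instead, because it carries over to any
dimension. The first lemma is a standard fact about regular splittings
\cite{Varga}.

\begin{lemma}\label{lem:compare}
Let $A=M-K$, with $M^{-1}\ge0$ and $K\ge0$, and let $T=M^{-1}K$.
\begin{enumerate}
\item[(a)] If $w>0$ and $Kw\le\xi Aw$ for some $\xi>0$, then, with
$\gamma=\xi/(1+\xi)$, we have $\rho(T)\le\gamma$ and
$\|T^k\|_\infty\le\gamma^k\max_i w_i/\min_i w_i$.
\item[(b)] If $v\ge0$, $v\ne0$, and $\gamma Mv\le Kv$ for some $\gamma>0$, then
$\rho(T)\ge\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a), $(1+\xi)Kw\le\xi Mw$, so $Tw\le\gamma w$. Since $T\ge0$, this gives
$T^kw\le\gamma^kw$ and the norm bound. In (b), similarly, $T^kv\ge\gamma^kv$. The
claims on $\rho(T)$ follow by taking $k$th roots.
\end{proof}

The next lemma is the key estimate. Its bound does not depend on the ratios of
adjacent meshwidths.

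\begin{lemma}\label{lem:barrier}
Assume \eqref{eq:mesh}. Let $0<z\le z_*:=1/(1+2\delta)$ and $\kappa=z/H$, and set
\[
w_i=\prod_{j=1}^i(1+\kappa h_j)^{-1},\qquad
g_i=a_i(w_i-w_{i-1})+b_i(w_i-w_{i+1}).
\]
Then $e^{-\kappa}\le w_i\le1$ for $0\le i\le N$, and
\begin{align}
g_i&\ge\kappa\Clow(1-2\delta z)w_{i+1}>0&&\text{for }1\le i<N,\label{eq:g1}\\
a_iw_{i-1}&\le\xi_0(z)\,g_i&&\text{for }m<i<N,\label{eq:g2}
\end{align}
where
\[
\xi_0(z)=\frac{\delta(1+z)^2}{z(1-\delta z)},\qquad
\xi_0(z_*)=4\delta(1+\delta).
\]
\end{lemma}
\begin{proof}
The bounds on $w_i$ follow from $1+\kappa h_j\le e^{\kappa h_j}$. Since
$w_{i-1}-w_i=\kappa h_iw_i$ and $\eps\kappa=\Clow\delta z$, we have
\begin{equation}\label{eq:g3}
g_i=\kappa w_{i+1}\Big(c_i-\eps\kappa\frac{h_{i+1}}{\bar h_i}\Big)
\ge\kappa\Clow w_{i+1}\Big(1-\delta z\frac{h_{i+1}}{\bar h_i}\Big).
\end{equation}
As $h_{i+1}\le2\bar h_i$ and $2\delta z<1$, this gives \eqref{eq:g1}.

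Now let $i>m$, so that $h_i\ge H$ and $t:=h_{i+1}/H\ge1$. Then
\[
\bar h_ia_iw_{i-1}
=\eps\Big(\frac1{h_i}+\kappa\Big)(1+\kappa h_{i+1})w_{i+1}
\le\Clow\delta(1+z)(1+zt)w_{i+1},
\]
while \eqref{eq:g3} gives
$\bar h_ig_i\ge\Clow z\big((1+t)/2-\delta zt\big)w_{i+1}$. Therefore,
\[
\frac{a_iw_{i-1}}{g_i}\le\frac{\delta(1+z)}{z}\cdot
\frac{1+zt}{\frac12+(\frac12-\delta z)t}.
\]
The last fraction is non-increasing in $t$ exactly when $z/2\le1/2-\delta z$,
that is, when $z\le z_*$. Evaluating it at $t=1$ gives \eqref{eq:g2}.
\end{proof}

We can now prove the sharp form of \eqref{eq:old1}.

\begin{theorem}\label{thm:1D}
Let $A$ be given by \eqref{eq:stencil} on a mesh satisfying \eqref{eq:mesh}, and
let $M$ be the preconditioner of \cite{MMN}. For every $\eps>0$, each eigenvalue,
$\lambda$, of $M^{-1}A$ satisfies
\begin{equation}\label{eq:new1}
\Big(1+\frac{2\eps N}{\Clow\alpha}\Big)^{-2}\le\lambda\le1 .
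\end{equation}
If, moreover, $c\equiv\Clow$, $r\equiv0$, $h_i=H$ for $i>m$, and $n:=N-m\ge3$,
then
\begin{equation}\label{eq:sharp}
\rho(I-M^{-1}A)\ge\cos^2(\pi/n)\big(1-(1+2\delta)^{-2}\big).
\end{equation}
\end{theorem}
\begin{proof}
The eigenvalues are real and at most one by \eqref{eq:old1}, which holds for all
$\eps$. Take $w$ from Lemma~\ref{lem:barrier}, with $z=z_*$, restricted to the
interior points. Replacing $w_0$ and $w_N$ by zero only increases the expression
defining $g_i$, so $(Aw)_i\ge g_i>0$. By \eqref{eq:g2},
$Kw\le4\delta(1+\delta)Aw$. Since $1+4\delta(1+\delta)=(1+2\delta)^2$,
Lemma~\ref{lem:compare}(a) gives $\rho(T)\le1-(1+2\delta)^{-2}$, and
\eqref{eq:new1} follows.

For \eqref{eq:sharp}, we use the classical Gauss--Seidel eigenvector of a
tridiagonal Toeplitz matrix. For $i>m$, we have $a_i=a:=\eps/H^2$ and
$b_i=b:=a(1+1/\delta)$. Put
\[
\gamma=\frac{4ab}{(a+b)^2}\cos^2\frac\pi n,\qquad
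v_i=\Big(\frac a{\gamma b}\Big)^{i/2}\sin\frac{\pi(i-m)}n\quad(i\ge m),
\]
and $v_i=0$ for $i<m$. Note that $\gamma$ is the right-hand side of
\eqref{eq:sharp}. For $i>m$, using $v_m=v_N=0$,
\[
(\gamma Mv-Kv)_i=\gamma(a+b)v_i-\gamma bv_{i+1}-av_{i-1}
=\Big(\gamma(a+b)-2\sqrt{\gamma ab}\cos\frac\pi n\Big)v_i=0 .
\]
For $i\le m$, we have $v_i=0$, so $(Mv)_i\le0\le(Kv)_i$. Hence
$\gamma Mv\le Kv$, and the same computation holds for $K=K_*$. Now apply
Lemma~\ref{lem:compare}(b).
\end{proof}

\begin{remark}
Letting $n\to\infty$ with $\delta$ fixed shows that the lower bound in
\eqref{eq:new1} cannot be replaced by a larger function of $\delta$. It is
positive for every $\delta$, whereas that in \eqref{eq:old1} is positive only for
$\delta<1/8$. Since $(1+2\delta)^{-2}\ge1-4\delta$, it also proves the inequality
$\lambda\ge1-4\delta$ that was observed numerically in \cite[\S2.5]{MMN}.
\end{remark}

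\section{Problems in two and more dimensions}\label{sec:dD}
We now consider \eqref{eq:dD}, for any $d\ge1$. We number the coordinates so
that, for some $1\le q\le d$,
\begin{equation}\label{eq:c}
c_\ell\ge\Clow\quad\text{for }\ell\le q,\qquad
c_\ell\ge0\quad\text{for }\ell>q .
\end{equation}
For $d=2$, taking $q=2$ gives the case of two exponential layers, and $q=1$
includes the case of a parabolic layer. The mesh is a tensor product of meshes
with $N$ intervals. That in direction $\ell$ has meshwidths $h^\ell_i$ and
transition index $m_\ell$, and satisfies \eqref{eq:mesh}. If $q<d$, we also
assume that
\begin{equation}\label{eq:beta}
h^1_i\le\beta H\quad\text{for all }i .
\end{equation}
Products of Shishkin meshes satisfy these conditions with $\alpha=1$ and
$\beta=2$.

\subsection{Preconditioner construction}
Index the interior points by $p=(p_1,\dots,p_d)$. The system matrix is
$A=A_1+\dots+A_d+\operatorname{diag}(r)$, where $A_\ell$ applies
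\eqref{eq:stencil}, with $c=c_\ell$ and $r=0$, along each mesh line in direction
$\ell$. Let $K_\ell$ apply the one-dimensional matrix $K_*$ along the same lines.
We now write $K_*=K_1+\dots+K_d$, and again define $M$ and $T$ by \eqref{eq:M}.
The bounds in \eqref{eq:Minv} still hold, by the same argument applied to the
mesh function $1-x_1$, where $x_1$ is the first coordinate.

For $d=2$, the choice $K=K_*$ discards the West coupling whenever $p_1>m_1$, and
the South coupling whenever $p_2>m_2$. A solve with $M$ then consists of a
downstream point sweep in the interior, downstream line sweeps in the two edge
regions, and an exact solve in the corner. This is the preconditioner, denoted
$\hat M$ in \cite{MMN}, to which \eqref{eq:old2} refers.

\subsection{Eigenvalue bounds}
A product of one-dimensional barrier functions gives our main eigenvalue bound.

\begin{theorem}\label{thm:dD}
Assume \eqref{eq:c}, \eqref{eq:mesh} in each direction, and \eqref{eq:beta} if
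$q<d$. Let $M$ be any preconditioner of the form \eqref{eq:M}. For every
$\eps>0$, each eigenvalue, $\lambda$, of $M^{-1}A$ satisfies
\begin{equation}\label{eq:new2}
|1-\lambda|\le\frac{\xi_*}{1+\xi_*},\qquad
\xi_*=4\delta(1+\delta)+(d-q)\,\delta(1+2\delta)(1+2\delta+\beta).
\end{equation}
In particular, if $q=d$, then $|1-\lambda|\le1-(1+2\delta)^{-2}$, and no smaller
function of $\delta$ is a valid bound. Furthermore, for $0<z\le z_*$ and
$k\ge0$,
\begin{equation}\label{eq:powers}
\|T^k\|_\infty\le e^{qz/H}\Big(\frac{\xi(z)}{1+\xi(z)}\Big)^k,\qquad
\xi(z)=\xi_0(z)+(d-q)\frac{\delta(1+\beta z)}{z(1-2\delta z)} .
\end{equation}
\end{theorem}
\begin{proof}
For $\ell\le q$, let $w^\ell$ be the function of Lemma~\ref{lem:barrier} on the
mesh in direction $\ell$. It does not depend on the values of $c_\ell$, so it
serves for all lines in that direction. Set
$W_p=\prod_{\ell\le q}w^\ell_{p_\ell}$, so that $e^{-qz/H}\le W\le1$. By
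\eqref{eq:g1} and \eqref{eq:g2},
\[
A_\ell W\ge0\quad\text{and}\quad K_\ell W\le\xi_0(z)A_\ell W
\qquad\text{for }\ell\le q .
\]
For $\ell>q$, $W$ is constant along lines in direction $\ell$. Thus,
$A_\ell W\ge0$ and $K_\ell W\le\eps H^{-2}W=(\Clow\delta/H)W$. On the other hand,
\eqref{eq:g1} and \eqref{eq:beta} give
\[
A_1W\ge\frac{\Clow z(1-2\delta z)}{H(1+\beta z)}\,W,
\qquad\text{so}\qquad
K_\ell W\le\frac{\delta(1+\beta z)}{z(1-2\delta z)}\,A_1W .
\]
Summing over $\ell$ yields $KW\le K_*W\le\xi(z)AW$.
Lemma~\ref{lem:compare}(a) now gives \eqref{eq:powers} and, since
$\xi(z_*)=\xi_*$, also \eqref{eq:new2}.

For sharpness, take $K=K_*$, and use the mesh and coefficients of
\eqref{eq:sharp} in every direction. Then $\gamma M-K$ is a Kronecker sum of the
corresponding one-dimensional matrices. So, the vector with entries
$\prod_\ell v_{p_\ell}$, with $v$ and $\gamma$ as in the proof of
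Theorem~\ref{thm:1D}, satisfies the hypothesis of Lemma~\ref{lem:compare}(b).
Hence \eqref{eq:sharp} holds in every dimension.
\end{proof}

\begin{remark}
For $d=2$, \eqref{eq:new2} replaces $\eps N^2$ by $\eps N$ in \eqref{eq:old2},
for both layer structures considered in \cite{MMN}. For $q<d$, we do not claim
that the constants in \eqref{eq:new2} are optimal.
\end{remark}

\subsection{Iteration counts}
Consider solving $AU=F$ from a zero initial guess. The $k$th iterate of the
stationary iteration has error $T^kU$. This iterate, like that of GMRES with left
or right preconditioning, lies in
\[
\mathcal K_k=\operatorname{span}\{(M^{-1}A)^jM^{-1}F:\ 0\le j<k\}.
\]
Suitable choices of $z$ in \eqref{eq:powers} give upper bounds on the iteration
count.

\begin{corollary}\label{cor:upper}
Under the assumptions of Theorem~\ref{thm:dD}, let $\delta\le1$, and put
$\mu=\eps N^2/(\Clow\alpha^2)$ and $B=3+(d-q)(3+\beta)$. Then, for $k\ge1$,
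\[
\|T^k\|_\infty\le\Big(eB\max\Big\{\frac{q\mu}k,\,3\delta\Big\}\Big)^k .
\]
Moreover, for $0<\eta<1$, we have $\|T^k\|_\infty\le\eta$ whenever
$k\ge(1+3B)\big(q\mu/3+\ln(1/\eta)\big)$.
\end{corollary}
\begin{proof}
Here, $z_*\ge1/3$ and $\mu=\delta/H$. For $0<z\le1/3$, we have
$\xi(z)\le B\delta/z$. Taking $z=\min\{kH/q,1/3\}$ in \eqref{eq:powers} gives the
first bound. Taking $z=\delta/3$ gives
$\|T^k\|_\infty\le e^{q\mu/3}(1+1/(3B))^{-k}$, and
$\ln(1+1/(3B))\ge1/(1+3B)$.
\end{proof}

The quantity $\eps N^2$, which was eliminated from the eigenvalue bound, has
reappeared. We next show that it must. The proof uses the following elementary
discrete version of the restricted-range inequalities for weighted polynomials
\cite{MS}.

\begin{lemma}\label{lem:poly}
Let $k\ge1$, let $P$ be a polynomial of degree less than $k$, and let
$0<\zeta\le1/4$. Then the numbers $\zeta^jP(j)$, for $0\le j\le3k$, cannot all
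lie in $[1/2,3/2]$.
\end{lemma}
\begin{proof}
Suppose that they do. Then the forward differences of $P$ satisfy
$|\Delta^iP(0)|\le\frac32(1+\zeta^{-1})^i$ for $i<k$. Newton's formula,
$P(3k)=\sum_{i<k}\binom{3k}{i}\Delta^iP(0)$, gives
\[
|\zeta^{3k}P(3k)|\le\frac32\sum_{i<k}\binom{3k}i\zeta^{3k-i}(1+\zeta)^i
\le\frac32\,2^{3k}\,4^{-3k}\,5^{k-1}=\frac3{10}\Big(\frac58\Big)^k<\frac12,
\]
which is a contradiction.
\end{proof}

\begin{theorem}\label{thm:lower}
Let the mesh be a product of Shishkin meshes, with $N\ge2d+16$. Let $\vec c$ be
constant, with $\Chigh=\max_\ell c_\ell$, and let $r\equiv0$. Let $K=K_*$ or, if
$d=1$, let $M$ be the preconditioner of \cite{MMN}. There is a vector $U$, with
$\|U\|_\infty=1$, such that, for $F=AU$ and every $V\in\mathcal K_k$,
\[
\|U-V\|_\infty>\eta_d:=\tfrac12(4d+32)^{1-d}
\quad\text{whenever}\quad
1\le k\le\frac{\eps N^2}{36(d+8)(\eps N+2\Chigh)} .
\]
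\end{theorem}
\begin{proof}
Let $L=\lfloor N/(2d+16)\rfloor$, so that $L\ge N/(4d+32)$. Give the point $p$
the coordinates $t_\ell=N-2-L-p_\ell$, and call $t_1+\dots+t_d$ its \emph{level}.
Write $S_s(v)$ for the sum of the entries of $v$ on level $s$. Let $U$ be the
indicator of the points with $t_1\ge0$ and $0\le t_\ell<L$ for all $\ell\ge2$.
With $s_0=(d-1)L$ and $s_1=(d+1)L$, we have
\[
S_s(U)=L^{d-1}\qquad\text{for }s_0\le s\le s_1 .
\]

We first locate the support of $T^jU$. Let $Z_j$ be the set of points with
$\sum_\ell\max\{-t_\ell,0\}\le j$, so that $U$ is supported in $Z_0$.
Multiplication by $K$ takes vectors supported in $Z_j$ to vectors supported in
$Z_{j+1}$. Row $p$ of $M$ involves a neighbour with smaller $p_\ell$ only if
$p_\ell\le N/2+1$, in which case $t_\ell\ge0$. Hence, rows of $M$ outside $Z_j$
involve only points outside $Z_j$. So, $M$, and therefore $M^{-1}$, preserves the
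space of vectors supported in $Z_j$. It follows that $T^jU$ is supported in
$Z_j$.

Next, we compute sums over levels. A point of $Z_L$ on a level at most $s_1+1$
has $-L\le t_\ell\le s_1+1+L$ for each $\ell$. Since $(d+8)L\le N/2$, it
satisfies $N/2+2\le p_\ell\le N-2$. This point and all its neighbours are,
therefore, interior points of the uniform coarse region. Let $H_\ell$ be the
coarse meshwidths, and put
\[
a=\sum_\ell\frac{\eps}{H_\ell^2},\qquad b=a+\sum_\ell\frac{c_\ell}{H_\ell},\qquad
\theta=\frac b{a+b}.
\]
For $v$ supported in $Z_L$, and $s\le s_1$, summing the columns of $M$ and $K$
gives
\[
S_s(Mv)=(a+b)S_s(v)-bS_{s-1}(v),\qquad S_s(Kv)=aS_{s+1}(v).
\]
Set $y^j_s=L^{d-1}-S_s(T^jU)$. Since $MT^{j+1}U=KT^jU$, we obtain
\begin{equation}\label{eq:rec}
(a+b)\big(y^{j+1}_s-\theta y^{j+1}_{s-1}\big)=a\,y^j_{s+1}
\qquad\text{for }j<L,\ s\le s_1 .
\end{equation}
We claim that, for $j\le L$ and $s_0\le s\le s_1-j$, we have
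$y^j_s=\theta^sQ_j(s)$, where $Q_0=0$ and $Q_j$ is a polynomial of degree less
than $j$. This holds for $j=0$. If it holds for some $j<L$, then \eqref{eq:rec}
shows that the backward difference of $\theta^{-s}y^{j+1}_s$ is a constant
multiple of $Q_j(s+1)$, for $s_0<s\le s_1-j-1$. Summation gives the claim for
$j+1$.

Finally, $b/a\le1+2\Chigh/(\eps N)$, so the assumption on $k$ implies that
$k\le La/(9b)\le L$. The space $\mathcal K_k$ is spanned by the vectors
$T^jU-T^{j+1}U$, for $0\le j<k$. Thus, each $V\in\mathcal K_k$ satisfies
\[
S_s(V)=\theta^sQ(s)\qquad\text{for }s_0\le s\le s_0+L,
\]
with $Q$ of degree less than $k$. Suppose that $\|U-V\|_\infty\le\eta_d$. A level
has at most $N^{d-1}$ points, so $L^{1-d}S_s(V)\in[1/2,3/2]$ for all these $s$.
Let $J=\lceil2b/a\rceil\le3b/a$. Then $3kJ\le L$ and, as $a\le b$,
\[
\theta^{-J}=(1+a/b)^J\ge2^{Ja/b}\ge4 .
\]
The values at $s=s_0+jJ$, for $0\le j\le3k$, now contradict
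Lemma~\ref{lem:poly}, with $\zeta=\theta^J$.
\end{proof}

\begin{remark}
In the setting of Theorem~\ref{thm:lower}, let $\delta\le1$ and fix
$0<\eta\le\eta_d$. Together with Corollary~\ref{cor:upper}, the theorem shows
that the worst-case number of iterations needed to reduce the maximum-norm error
by the factor $\eta$ is of exact order $1+\eps N^2$. This is true both of the
stationary iteration and of the best choice of iterates from $\mathcal K_k$. So,
no eigenvalue bound can yield iteration counts for $M$ that depend only on
$\eps N$.
\end{remark}

\section{A modified preconditioner}\label{sec:mod}
The matrix $K_*$ has row sums of order $\eps N^2$, so it is not small on smooth
vectors. This suggests discarding the whole diffusion stencil, rather than one of
its entries.

In this section, the mesh is a product of Shishkin meshes, so that every $m_\ell$
equals $m=N/2$. We assume the following.
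\begin{itemize}
\item For $\ell\le q$, we have $\Clow\le c_\ell\le\Chigh$, $c_\ell$ has Lipschitz
constant at most $\Lambda$, and the transition point is the first choice in
\eqref{eq:tau}, with $\sigma=\sigma_\ell$.
\item For $\ell>q$, we have $c_\ell\equiv0$, and the transition point is the
second choice in \eqref{eq:tau}, with $\sigma=\sigma_\ell$.
\end{itemize}
Constants, including the generic $C$, depend only on $d$, $\Clow$, $\Chigh$,
$\Lambda$, and the $\sigma_\ell$.

\subsection{Preconditioner construction}
Let $D_\ell$ be the diffusion part of $A_\ell$, obtained by setting $c_\ell=0$.
Let $\Gamma$ be the set of points in the exponential layers, that is, those with
$p_j\le m$ for some $j\le q$. Define $E_\ell$ by keeping row $p$ of $D_\ell$ if
\[
p_\ell>m\quad(\text{for }\ell\le q),\qquad\qquad
p_\ell>m\text{ and }p\in\Gamma\quad(\text{for }\ell>q),
\]
and setting all other rows to zero. The modified preconditioner is
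\begin{equation}\label{eq:Mt}
\Mt=A-E,\quad E=E_1+\dots+E_d,\qquad\text{with}\quad
\Tt=I-\Mt^{-1}A=-\Mt^{-1}E .
\end{equation}
As before, $\Mt$ is an M-matrix that satisfies \eqref{eq:Minv}.

If $q=d$, then $\Mt$ has the same sparsity pattern as $A+K_*$. If $d=2$ and
$q=1$, a solve with $\Mt$ has three stages. We first solve tridiagonal systems on
the vertical lines with $p_1>m$, from right to left. We then solve tridiagonal
systems on the horizontal lines of the edge region $p_1\le m<p_2$, and finish
with the corner. So, in both two-dimensional cases, the cost is $\Oh(N^2)$ plus
that of the same corner solve as for $M$.

\subsection{Theory}
The analysis rests on a one-dimensional energy estimate. Its weights depend only
on the bounds for $c$, and not on $c$ itself. This allows it to be summed over
mesh lines when $\vec c$ is not separable.

\begin{lemma}\label{lem:energy}
Let $d=q=1$ and $r\equiv0$. There is a constant $\eps_0\in(0,1]$ with the
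following property. If $\eps N\le\eps_0$, there are weights, $\pi_i$, determined
by the mesh, $\eps$, $\Clow$, $\Chigh$, and $\Lambda$, with
\[
\sum_i\pi_i\le C,\qquad \pi_i\ge C^{-1}\eps N^{-1-\Clow\sigma/2},
\]
such that, for all vectors $u$ and $v$ (extended by zero at $i=0$ and $i=N$),
\begin{equation}\label{eq:energy}
\En(u)\le C\sum_i\pi_iu_i(\Mt u)_i,\qquad
\Big|\sum_i\pi_iu_i(Ev)_i\Big|\le C\eps N\,\En(u)^{1/2}\En(v)^{1/2},
\end{equation}
where
\[
\En(u)=N\sum_{i\le m}\pi_iu_i^2+\sum_{i>m}\pi_iu_i^2
+\sum_{i=m}^{N-1}(u_{i+1}-u_i)^2 .
\]
\end{lemma}
\begin{proof}
In this proof, $h$ and $H$ denote the fine and coarse meshwidths. Then
$C^{-1}\eps/N\le h\le\min\{\sigma\eps,H\}$ and $1/N\le H\le2/N$. Choose
$\eps_0\le1$ so small that $8\eps\Lambda\le\Clow^2$ and $4\Lambda h\le\Clow$. Set
\[
\kappa_0=\frac{\Clow}{2\eps},\qquad \omega=\frac{1+\Lambda}{\Clow},\qquad
\Phi=1+\frac{8(\Chigh+1)^2}{\Clow^2},
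\]
and take $\pi_i=\bar h_i\phi_i$, where
\[
\phi_i=(1+\kappa_0h)^{i-m}\quad(0\le i\le m),\qquad
\phi_i=\Phi(1+\omega H)^{i-m-1}\quad(m<i\le N).
\]
For $i\le m$, we have $1\ge\phi_i\ge e^{-\kappa_0\tau}\ge N^{-\Clow\sigma/2}$.
For $i>m$, we have $\Phi\le\phi_i\le\Phi e^\omega$. This gives the stated bounds
on the weights. We also note that $1/2\le N\pi_m\le2$, so that
$u_m^2+u_{m+1}^2\le C\En(u)$.

Consider, first, the rows in the layer. Let $G=(\eps+c_m\bar h_m)/H$, so that
$c_m/2\le G\le\Chigh+1$. Summation by parts gives
\begin{multline*}
\sum_{i\le m}\pi_iu_i(\Mt u)_i=Gu_m(u_m-u_{m+1})\\
+\sum_{i=0}^{m-1}\Big[\frac\eps h(u_{i+1}-u_i)(\phi_{i+1}u_{i+1}-\phi_iu_i)
+\phi_ic_iu_i(u_i-u_{i+1})\Big].
\end{multline*}
We use the inequalities
\begin{align*}
(u_{i+1}-u_i)(\phi_{i+1}u_{i+1}-\phi_iu_i)
&\ge\tfrac12(\phi_{i+1}-\phi_i)(u_{i+1}^2-u_i^2),\\
u_i(u_i-u_{i+1})&\ge\tfrac12(u_i^2-u_{i+1}^2),
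\end{align*}
in each of which the two sides differ by a positive multiple of
$(u_{i+1}-u_i)^2$. Since $(\eps/h)(\phi_{i+1}-\phi_i)=\Clow\phi_i/2$, the term in
square brackets is at least $\frac12\psi_i(u_i^2-u_{i+1}^2)$, where
$\psi_i=\phi_i(c_i-\Clow/2)$. Thus,
\[
\sum_{i\le m}\pi_iu_i(\Mt u)_i\ge\frac12\sum_{i=1}^{m-1}(\psi_i-\psi_{i-1})u_i^2
+\Big(G-\frac{\psi_{m-1}}2\Big)u_m^2-G|u_mu_{m+1}| .
\]
For $1\le i<m$, using $\kappa_0h\le C$ and $1/\eps\ge N$,
\[
\psi_i-\psi_{i-1}\ge h\phi_{i-1}\Big(\frac{\kappa_0\Clow}2-\Lambda\Big)
\ge\frac{\Clow^2}{8\eps}h\phi_{i-1}\ge C^{-1}N\pi_i .
\]
At the transition point, $\phi_{m-1}\le1$ gives
\[
G-\frac{\psi_{m-1}}2\ge\frac{c_m-c_{m-1}}2+\frac{\Clow}4\ge\frac{\Clow}8 .
\]
By Young's inequality, we conclude that
\begin{equation}\label{eq:layer}
\sum_{i\le m}\pi_iu_i(\Mt u)_i\ge C^{-1}N\sum_{i<m}\pi_iu_i^2
+\frac{\Clow}{16}u_m^2-\frac{4G^2}{\Clow}u_{m+1}^2 .
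\end{equation}

In the remaining rows, $(\Mt u)_i=c_i(u_i-u_{i+1})/H$, so
\begin{multline}\label{eq:interior}
\sum_{i>m}\pi_iu_i(\Mt u)_i=\frac12\sum_{i=m+1}^{N-1}\phi_ic_i(u_{i+1}-u_i)^2
+\frac{\Phi c_{m+1}}2u_{m+1}^2\\
+\frac12\sum_{i=m+2}^{N-1}(\phi_ic_i-\phi_{i-1}c_{i-1})u_i^2 .
\end{multline}
Here,
$\phi_ic_i-\phi_{i-1}c_{i-1}\ge H\phi_{i-1}(\omega\Clow-\Lambda)\ge C^{-1}\pi_i$.
By the choice of $\Phi$, we have $\Phi c_{m+1}/2-4G^2/\Clow\ge\Clow/2$. Adding
\eqref{eq:layer} and \eqref{eq:interior}, and using
$(u_{m+1}-u_m)^2\le2u_m^2+2u_{m+1}^2$, proves the first bound in
\eqref{eq:energy}.

For the second, summation by parts gives
\[
\sum_i\pi_iu_i(Ev)_i=\frac\eps H\Big[\Phi u_{m+1}(v_{m+1}-v_m)
+\sum_{i=m+1}^{N-1}(\phi_{i+1}u_{i+1}-\phi_iu_i)(v_{i+1}-v_i)\Big].
\]
Now $\eps/H\le\eps N$, and
$\phi_{i+1}u_{i+1}-\phi_iu_i=\phi_{i+1}(u_{i+1}-u_i)+\omega\pi_iu_i$. The bound
follows from the Cauchy--Schwarz inequality.
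\end{proof}

With this estimate, the $\Oh(\eps N)$ bound can be proved for a norm of the
iteration matrix.

\begin{theorem}\label{thm:mod}
Under the assumptions of this section, let $\Mt$ be given by \eqref{eq:Mt}. There
are positive constants $C_*$, $\nu$, and $\eps_*\le1/(2C_*)$, independent of
$\eps$, $N$, and $r\ge0$, such that the following holds. If $\eps N\le\eps_*$,
there is an inner-product norm, $\|\cdot\|_*$, in which
\begin{equation}\label{eq:norm}
\|I-\Mt^{-1}A\|_*\le C_*\eps N .
\end{equation}
In particular, the eigenvalues of $\Mt^{-1}A$ lie within $C_*\eps N$ of one.
Moreover,
\begin{equation}\label{eq:maxnorm}
\|(I-\Mt^{-1}A)^k\|_\infty\le N^\nu(C_*\eps N)^{k-d/2}\qquad\text{for }k\ge1 .
\end{equation}
\end{theorem}
\begin{proof}
For $\ell\le q$, let $\pi^\ell$ be the weights of Lemma~\ref{lem:energy} in
direction $\ell$. For $\ell>q$, let $\pi^\ell_i=\bar h^\ell_i$. Define
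\[
\pi_p=\prod_\ell\pi^\ell_{p_\ell},\qquad
\langle u,v\rangle=\sum_p\pi_pu_pv_p,\qquad \|u\|^2=\langle u,u\rangle .
\]
For $\ell\le q$, let $\En_\ell(u)$ be the sum, over the mesh lines in direction
$\ell$, of the one-dimensional energies of $u$, each multiplied by
$\prod_{j\ne\ell}\pi^j_{p_j}$. Summing \eqref{eq:energy} over these lines gives
\begin{equation}\label{eq:lines}
\En_\ell(u)\le C\langle u,(A_\ell-E_\ell)u\rangle,\qquad
|\langle u,E_\ell v\rangle|\le C\eps N\,\En_\ell(u)^{1/2}\En_\ell(v)^{1/2}.
\end{equation}
For $\ell>q$, we have $A_\ell=D_\ell$, and summation by parts shows that
$\langle u,A_\ell u\rangle\ge0$. Define
\[
\|u\|_*^2=\Big\langle u,\Big(A-\sum_{\ell\le q}E_\ell\Big)u\Big\rangle ,
\]
and let $u_\Gamma$ equal $u$ on $\Gamma$ and zero elsewhere. Since $r\ge0$, we
obtain
\begin{equation}\label{eq:control}
\|u\|^2+N\|u_\Gamma\|^2\le2\sum_{\ell\le q}\En_\ell(u)\le C\|u\|_*^2 .
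\end{equation}
In particular, $\|\cdot\|_*$ is a norm, induced by the symmetric part of the
bilinear form that defines it.

For $\ell>q$, the matrix $E_\ell$ couples only points of $\Gamma$. It has at most
three nonzero entries in each row and column, each of modulus at most
$2\eps N^2$, and the weights of two coupled points differ by at most a factor of
two. Hence,
\[
|\langle u,E_\ell v\rangle|\le C\eps N^2\|u_\Gamma\|\,\|v_\Gamma\| .
\]
Combining this with \eqref{eq:lines} and \eqref{eq:control}, we find that
\begin{equation}\label{eq:Ebound}
|\langle u,E_\ell v\rangle|\le C\eps N\|u\|_*\|v\|_*\qquad\text{for every }\ell .
\end{equation}
So, for $\eps_*$ small enough,
\[
\langle u,\Mt u\rangle=\|u\|_*^2-\sum_{\ell>q}\langle u,E_\ell u\rangle
\ge\tfrac12\|u\|_*^2 .
\]
If $u=\Tt v$, then $\Mt u=-Ev$, and so
\begin{equation}\label{eq:step}
\tfrac12\|u\|_*^2\le|\langle u,Ev\rangle| .
\end{equation}
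Together with \eqref{eq:Ebound}, this proves \eqref{eq:norm}.

To pass to the maximum norm, note that $\|E\|_\infty\le4d\eps N^2$ and
$\sum_p\pi_p\le C$. Then \eqref{eq:step} and \eqref{eq:control} also give
\[
\|\Tt v\|_*\le C\|Ev\|\le C\eps N^2\|v\|_\infty .
\]
Every meshwidth is at least $C^{-1}\eps/N$, so
$\min_p\pi_p\ge C^{-1}\eps^dN^{-2\nu_0}$ for a constant $\nu_0$. Thus,
$\|u\|_\infty\le C\eps^{-d/2}N^{\nu_0}\|u\|_*$ for every $u$, and
\[
\|\Tt^kv\|_\infty\le C\eps^{-d/2}N^{\nu_0}(C_*\eps N)^{k-1}\eps N^2\|v\|_\infty
\le CN^{\nu_0+1+d/2}(C_*\eps N)^{k-d/2}\|v\|_\infty .
\]
Since $N\ge4$, the constant can be absorbed in the exponent, giving
\eqref{eq:maxnorm}.
\end{proof}

\begin{remark}\label{rem:count}
By \eqref{eq:maxnorm}, the maximum-norm error is reduced by a factor $\eta$ once
\[
k\ge\frac d2+\frac{\nu\ln N+\ln(1/\eta)}{\ln\big(1/(C_*\eps N)\big)} .
\]
For $\eta=1/N$, which is below the usual bound on the discretization error, this
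is $\Oh(\ln N)$ for all $\eps N\le\eps_*$. If also $\eps\le N^{-1-s}$ for a fixed
$s>0$, it is bounded independently of $\eps$ and $N$.
\end{remark}

\begin{remark}
The upper bounds carry over to right-preconditioned GMRES in the Euclidean norm.
For $P=M$ or $P=\Mt$, we have
\[
(I-AP^{-1})^k=(P-A)(I-P^{-1}A)^{k-1}P^{-1}.
\]
Since GMRES minimizes the residual, $R^{(k)}$, it follows from \eqref{eq:Minv}
that
\[
\|R^{(k)}\|_2\le C\eps N^{2+d/2}\,\|(I-P^{-1}A)^{k-1}\|_\infty\|R^{(0)}\|_2,
\]
where $C$ may also depend on $\alpha$. So, up to constant factors, the counts in
Corollary~\ref{cor:upper} and Remark~\ref{rem:count} apply to the relative
residual, with $\ln(N/\eta)$ in place of $\ln(1/\eta)$.
\end{remark}

\section{Conclusions}\label{sec:conc}
We have found the optimal eigenvalue bound, in terms of $\delta$, for the
boundary-layer preconditioner of \cite{MMN} with exponential layers in any
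dimension. We have also shown that an $\Oh(\eps N)$ bound persists with parabolic
layers. The worst-case iteration count is, nevertheless, governed by $\eps N^2$.
On Shishkin meshes, discarding the whole diffusion stencil outside the layers
removes this dependence when $\eps N$ is small, and gives an $\Oh(\eps N)$ bound
in norm.

Some questions remain. Like \eqref{eq:old2}, our multidimensional results assume
an exact corner solve, and so do not cover the multigrid approximation used in
the experiments of \cite{MMN}. Theorem~\ref{thm:mod} is proved only for piecewise
uniform meshes, and we have not optimized its constants or tested $\Mt$
numerically. Graded meshes and finite-element discretizations are natural
directions for further work.

\end{document}
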